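\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\vs}{\varsigma}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hV}{\widehat V}

\begin{document}

\title[MDP for the Hayashi--Yoshida estimator]{Moderate deviations for the Hayashi--Yoshida estimator and its studentized version under stochastic volatility and random sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove two moderate deviation principles for the Hayashi--Yoshida estimator, allowing random observation times, a bounded drift, and a bounded stochastic volatility with leverage. For the estimator itself, the rate is governed by the essential supremum of the conditional variance, and we find the exact condition on the largest gap between observations. For a studentized version, the rate is $x^2/2$ and this condition disappears. Every scale $b_n=o(\sqrt n)$ is then reached for renewal sampling with square integrable durations, whereas the estimator itself stops at $n^{1/6}$ under Poisson sampling.
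\end{abstract}

\maketitle

\section{Motivation and context}

A moderate deviation principle (MDP) tells how far into the tails a central limit theorem remains accurate on the logarithmic scale. Sums of i.i.d.\ centred variables $Z_i$ with finite variance show that the answer depends on the normalization. Throughout, $b=b_n$ satisfies
\[
b_n\to\infty,\qquad b_n/\sqrt n\to0 .
\]
The MDP for $n^{-1/2}\sum_{i\le n}Z_i$ at scale $b_n$ requires the Chen--Ledoux tail condition $b_n^{-2}\log(n\PP(|Z_1|>b_n\sqrt n))\to-\infty$; see \cite{L,EL}. Shao \cite{Sh} discovered that no such condition is needed once the sum is divided by $(\sum_{i\le n}Z_i^2)^{1/2}$. Our purpose is to establish both halves of this picture for the estimation of a covariation from nonsynchronous data.

Let $W$ be a $d$-dimensional Brownian motion in a filtration $(\mathcal F_t)$, and let $X=(X^1,X^2)$ satisfy
\[
dX_t=a_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],
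\]
with $a_t\in\mathbb R^2$ and $\sigma_t\in\mathbb R^{2\times d}$ progressively measurable. In particular $\sigma$ may depend on $W$, which is the leverage effect. We put $\Gamma_t=\sigma_t\sigma_t^\top$ and wish to estimate $\theta=\int_0^1\Gamma^{12}_t\,dt$.

We say that real variables $Z_n$ satisfy the \emph{MDP with variance} $\Sigma\in(0,\infty)$ if $Z_n/b_n$ obeys the large deviation principle with speed $b_n^2$ and rate $x^2/(2\Sigma)$. This means that, for $F$ closed and $O$ open,
\begin{align*}
\limsup_n b_n^{-2}\log\PP(Z_n/b_n\in F)&\le-\inf_{x\in F}x^2/(2\Sigma),\\
\liminf_n b_n^{-2}\log\PP(Z_n/b_n\in O)&\ge-\inf_{x\in O}x^2/(2\Sigma).
\end{align*}

\medskip
{\bf Hayashi--Yoshida estimator.} The observation times of $X^1$ and of $X^2$ cut $(0,1]$ into finitely many left-open intervals, denoted by $I$ and by $J$ respectively. These two partitions form the \emph{design}. It may be random, but it is independent of $\mathcal F_1$. It depends on a frequency $n$, which need not be the number of observations. Write $X^\ell(E)=\int1_E\,dX^\ell$, and let $\cP$ be the set of pairs $(I,J)$ with $I\cap J\ne\emptyset$. The estimator of \cite{HY1} is
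\[
U_n=\sum_{(I,J)\in\cP}X^1(I)X^2(J).
\]
Its central limit theory is developed in \cite{HY2,HY3,B}.

For synchronous data, large and moderate deviations were studied in \cite{DGW,KO,DGS}. Djellout, Guillin, Jiang and Samoura \cite[Theorems 2.1 and 2.2]{DGJS} stated an MDP for $U_n$ with deterministic volatility and design. The closest later results are those of Djellout and Yang. In \cite{DY1} they obtain the MDP at all scales for deterministic continuous volatility and deterministic designs with mesh $O(1/n)$ and bounded overlaps; stochastic volatility is discussed there only heuristically. In \cite{DY2} they treat Poisson sampling, with constant coefficients and no drift. They show that the MDP holds for $b_n\ll n^{1/6}$, and that a single long gap destroys it for $b_n\gg n^{1/6}$.

In these three papers the driftless estimator is a Gaussian quadratic form once the design is given. This is no longer so under leverage. Theorem \ref{t1} gives the MDP in that situation, for general random designs, and identifies the exact gap condition.

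\medskip
{\bf Studentized estimator.} For inference, $U_n-\theta$ has to be divided by an observable standard error. Variance estimators built from local volatility estimates are known \cite{HY3,B}. We add to such an estimator the squared contributions of the long gaps. Theorem \ref{t2} shows that this removes the barrier $n^{1/6}$, and even permits heavy-tailed durations.

Section 2 contains the statements and Section 3 the proofs of the two theorems. The appendix checks the hypotheses for concrete volatility models and sampling schemes.

\section{Main results}

We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, and $\|\cdot\|$ for the norm of $L^2([0,1])$. The notation $\xi_n=o_e(1)$ means that $b_n^{-2}\log\PP(|\xi_n|>\varepsilon)\to-\infty$ for all $\varepsilon>0$. A \emph{bandwidth} is a sequence $h=h_n\to0$ with $1/h\in\mathbb N$. Its \emph{blocks} are $B_k=((k-1)h,kh]$, $1\le k\le1/h$. The process $\sigma^h$ equals $0$ on $B_1$, and equals $h^{-1}\int_{B_{k-1}}\sigma_t\,dt$ on $B_k$ for $k\ge2$.

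The conditions on the coefficients are the following.

\smallskip
\noindent{\bf(V1)} For some $\Lambda\ge1$, we have $|a_t|,|\sigma_t|\le\Lambda$ and $\Gamma_t^{11},\Gamma_t^{22}\ge\Lambda^{-2}$.

\smallskip
\noindent{\bf(V2)} $\|\sigma-\sigma^h\|=o_e(1)$ for every bandwidth with $b_n^2h_n\to0$.

\smallskip
\noindent{\bf(V3)} Let $h$ be any bandwidth, and $q_n(s,t)$ any deterministic $d\times d$ kernels with $h_n\sup|q_n|\to0$. Put
\begin{equation}\label{tilt}
u_s=\int_{(k-1)h}^sq_n(s,t)\,dW_t\quad(s\in B_k),\qquad
\frac{d\QQ_n}{d\PP}=e^{\int_0^1u\cdot dW-\|u\|^2/2}.
\end{equation}
Then the law of $\sigma$ on $L^2([0,1])$ under $\QQ_n$ converges weakly to its law under $\PP$.

\smallskip
Here $u$ is Gaussian with bounded variance, so $\QQ_n$ is a probability by Novikov's criterion on short intervals. Condition (V3) will serve only for lower bounds.

\begin{prop}\label{vol}
Conditions {\rm(V2)} and {\rm(V3)} hold at every scale $b_n$ in the following cases.
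\begin{enumerate}
\item[(i)] $\sigma$ is deterministic, bounded and measurable.
\item[(ii)] $\sigma_t=f(t,Z_t,G_t)$, where $f$ is bounded and uniformly continuous, and $Z,G$ are vector processes given by
\[
dZ_t=\mu(t,Z_t)dt+\nu(t,Z_t)dW_t,\qquad G_t=\int_0^t\Psi(t-s)\,dW_s .
\]
Here $Z_0$ is deterministic, and $\mu,\nu$ are bounded and uniformly Lipschitz in the space variable. The kernel $\Psi\in L^2([0,1])$, extended by zero to negative times, satisfies $\int_0^1|\Psi(t)-\Psi(t-y)|\,dt=O(\sqrt y)$ as $y\downarrow0$.
\end{enumerate}
\end{prop}

Case (ii) includes local volatility, diffusion factors correlated with the prices, and the rough kernels $t^{H-1/2}$ for every $H\in(0,1)$.

In the conditions on the design, $L$ runs over the intervals of both partitions, and $\varepsilon>0$ is arbitrary.

\smallskip
\noindent{\bf(S1)} $\displaystyle\lim_{\kappa\downarrow0}\limsup_n b_n^{-2}\log\PP\Big(n\sum_L|L|^2<\kappa\Big)=-\infty$.

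\noindent{\bf(S2)} $\displaystyle\lim_{K\to\infty}\limsup_n\PP\Big(n\sum_{|L|>K/n}|L|^2>\varepsilon\Big)=0$.

\noindent{\bf(S3)} $\displaystyle\lim_{K\to\infty}\limsup_n b_n^{-2}\log\PP\Big(\sum_{|L|>K/n}\min(n|L|^2,b_n^{-2})>\varepsilon\Big)=-\infty$.

\smallskip
For deterministic designs (S2) implies (S3), and the three conditions do not restrict $b_n$. We shall see that they do not restrict it for renewal designs either.

\subsection{Moderate deviations for the Hayashi--Yoshida estimator}

For $\cA\subset\cP$, let $D(\cA)$ be the union of the rectangles $I\times J$, $(I,J)\in\cA$, and let $D^s(\cA)=\{(s,t)\in D(\cA):(t,s)\in D(\cA)\}$. For a volatility path $\vs$, with $\gamma=\vs\vs^\top$, set
\[
V(\cA,\vs)=\iint_{D(\cA)}\gamma^{11}_s\gamma^{22}_t\,ds\,dt+\iint_{D^s(\cA)}\gamma^{12}_s\gamma^{12}_t\,ds\,dt,
\]
and $V_n=V(\cP,\sigma)$. The set $D^s(\cP)$ is the union of the squares $L\times L$, so $V_n$ is the usual variance expression of \cite{HY2,DGJS}, now random. Let $r_n=\max_L|L|$. We introduce two more conditions.

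\smallskip
\noindent{\bf(C)} There is a constant $\Sigma\in(0,\infty)$ such that $(nV_n-\Sigma)^+=o_e(1)$ and $\liminf_n\PP(nV_n>\Sigma-\varepsilon)>0$ for all $\varepsilon>0$.

\smallskip
\noindent{\bf(G)} $b_n\sqrt n\,r_n=o_e(1)$.

\begin{thm}\label{t1}
Assume {\rm(V1)--(V3)}, {\rm(S2)} and {\rm(S3)}.
\begin{enumerate}
\item[(a)] Under {\rm(C)} and {\rm(G)}, $\sqrt n(U_n-\theta)$ satisfies the MDP with variance $\Sigma$.
\item[(b)] Suppose that $\Gamma_t\ge\Lambda^{-2}\mathrm{Id}$. If $\sqrt n(U_n-\theta)$ satisfies the MDP with some variance, then {\rm(G)} holds.
\end{enumerate}
\end{thm}

\begin{rem}
If $nV_n=\Xi+o_e(1)$ for a bounded variable $\Xi>0$, then (C) holds with $\Sigma=\operatorname{ess\,sup}\Xi$. The rate thus depends only on the least favourable volatility paths. For deterministic volatility and design, (C) is condition (C1) of \cite{DGJS}, with our $n$ in the role of their $1/c_n$. Deterministic designs of mesh $O(1/n)$ satisfy (S2), (S3) and (G), so the bounded overlap assumption of \cite[Theorem 5.2]{DY1} is not needed.
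\end{rem}

\begin{rem}
The statements in \cite{DGJS} contain no gap condition, and part (b) shows that one has to be added. Take $a=0$, $\sigma=\mathrm{Id}$ and $b_n=n^{1/3}$. Take a synchronous design with one interval of length $n^{-3/4}$ and $n-1$ other intervals of equal length. Conditions (C1)--(C4) of \cite{DGJS} hold with $c_n=1/n$. But $b_n\sqrt n\,r_n=n^{1/12}$, so the MDP fails.
\end{rem}

\subsection{Moderate deviations for the studentized estimator}

Choose a bandwidth such that
\begin{equation}\label{band}
nh_n\to\infty,\qquad b_n\sqrt n\,h_n\to0 .
\end{equation}
This is possible for every $b_n=o(\sqrt n)$, and it implies $b_n^2h_n\to0$. Let $\cP_k$ be the set of pairs $(I,J)\in\cP$ with $I\cup J\subset B_k$. Define a symmetric matrix $\hG_k$ by
\begin{gather*}
\hG^{11}_k=\frac1h\sum_{I\subset B_k}X^1(I)^2,\qquad
\hG^{22}_k=\frac1h\sum_{J\subset B_k}X^2(J)^2,\\
\hG^{12}_k=\frac1h\sum_{(I,J)\in\cP_k}X^1(I)X^2(J).
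\end{gather*}
A pair $(I,J)\in\cP$ is \emph{led} by its longer member, and by $I$ in case of a tie. Let $Y_L$ be the sum of $X^1(I)X^2(J)$ over the pairs led by $L$, so that $U_n=\sum_LY_L$. Our variance estimator is
\begin{gather*}
\hV_n=\sum_k\Big(|D(\cP_k)|\,\hG^{11}_k\hG^{22}_k+|D^s(\cP_k)|\,(\hG_k^{12})^2\Big)+R_n,\\
R_n=\sum_{|L|>h}\big(Y_L^2+|L|^2\big).
\end{gather*}
It uses only the data and $h$. Put $T_n=(U_n-\theta)/\hV_n^{1/2}$, with $T_n=0$ if $\hV_n=0$.

\begin{thm}\label{t2}
Under {\rm(V1)--(V3)}, {\rm(S1)--(S3)} and \eqref{band}, $T_n$ satisfies the MDP with variance $1$.
\end{thm}

Neither (C) nor (G) is assumed here, and $nV_n$ need not converge.

In a \emph{renewal design}, $X^\ell$ is observed at $0$, at $1$, and at the times $(\tau^\ell_1+\dots+\tau^\ell_i)/n<1$, where $(\tau_i^\ell)_{i\ge1}$ are positive and i.i.d. The two sequences may depend on each other in any way.

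\begin{cor}\label{ren}
Assume {\rm(V1)--(V3)}, and consider a renewal design with $\EE(\tau_1^\ell)^2<\infty$ for $\ell=1,2$.
\begin{enumerate}
\item[(a)] Conditions {\rm(S1)--(S3)} hold at every scale $b_n=o(\sqrt n)$. Hence, under \eqref{band}, $T_n$ satisfies the MDP with variance $1$.
\item[(b)] Condition {\rm(G)} holds if and only if, for all $\delta>0$ and $\ell=1,2$,
\[
b_n^{-2}\log\big(n\PP(\tau_1^\ell>\delta\sqrt n/b_n)\big)\to-\infty .
\]
\item[(c)] Let the two schemes be independent Poisson processes of intensities $np_1,np_2$, and let $\Gamma_t\ge\Lambda^{-2}\mathrm{Id}$. Then $\sqrt n(U_n-\theta)$ satisfies an MDP if and only if $b_n=o(n^{1/6})$. Its variance is $\operatorname{ess\,sup}\Xi$, where
\begin{gather*}
\Xi=\int_0^1\big(\alpha\,\Gamma^{11}_t\Gamma^{22}_t+\beta\,(\Gamma_t^{12})^2\big)dt,\\
\alpha=\frac2{p_1}+\frac2{p_2},\qquad\beta=\alpha-\frac2{p_1+p_2}.
\end{gather*}
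\end{enumerate}
\end{cor}

\begin{rem}
Part (c) extends the threshold of \cite{DY2} to stochastic volatility and drift, and includes the boundary $b_n\asymp n^{1/6}$. Part (a) goes past it. For Poisson sampling, the single choice $h\sim(\log n)^2/n$ covers all $b_n=o(\sqrt n/\log^2n)$. With this choice $\PP(R_n=0)\to1$, so the correction acts only on rare events. For durations with tail $t^{-p}$, $p>2$, the contrast is stronger: by (b), condition (G) reduces to $b_n^2=o(\log n)$.
\end{rem}

\begin{rem}
We do not treat unbounded volatility, jumps, or observation times that depend on the prices.
\end{rem}

\section{Proofs}

We use three classical inequalities. First, for a continuous local martingale $N$ starting at $0$, and $x,y>0$,
\begin{equation}\label{expo}
\PP(|N_1|\ge x,\ \langle N\rangle_1\le y)\le2e^{-x^2/(2y)}.
\end{equation}
Second, for an event $E$ and a probability $\QQ$ of relative entropy $\mathcal H$ with respect to $\PP$,
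\begin{equation}\label{ent}
\QQ(E)\log(1/\PP(E))\le\mathcal H+\log2 .
\end{equation}
When $\QQ$ is the Girsanov transform with drift $u$, we have $\mathcal H=\frac12\EE_\QQ\|u\|^2$. The third is Gaussian concentration, recalled in the proof of Lemma \ref{dom}.

We fix a bandwidth satisfying \eqref{band}, also for the proof of Theorem \ref{t1}, and write $\EE_k=\EE(\cdot\mid\mathcal F_{(k-1)h})$. Up to and including Proposition \ref{low}, the design is deterministic, and all asymptotic statements are uniform over the designs considered. Random designs are then handled by conditioning. Constants $c,C$ depend only on $\Lambda$ and $d$, while $C_K$ may also depend on a parameter $K\ge1$.

The partners of $L$ in the pairs that it leads are contained in the union of $L$ and of two observation intervals no longer than $L$. Also $L\times L\subset D(\cP)$. Therefore
\begin{equation}\label{area}
|D(\cA)|\le3\sum_{L\text{ leads a pair of }\cA}|L|^2,\qquad |D(\cP)|\ge\frac12\sum_L|L|^2 .
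\end{equation}

\subsection{Deviation inequalities}

The first lemma relies on the known device of completing a martingale to a Brownian motion. See \cite{Ha,Pa} for related convex comparisons.

\begin{lem}\label{dom}
Let $dN_t=\alpha_tdt+\beta_t\cdot dW_t$ be real, with $|\alpha|,|\beta|\le\Lambda$. Let $q$ be the kernel of a Hilbert--Schmidt operator from $L^2([0,1])$ to a space $L^2(\mathfrak m)$. For $y\ge1$,
\[
\PP\Big(\Big\|\int_0^1q(\cdot,t)\,dN_t\Big\|_{L^2(\mathfrak m)}>\Lambda\big(\|q\|_{HS}+2y\|q\|_{op}\big)\Big)\le2e^{-y^2/2}.
\]
\end{lem}

\begin{proof}
The drift contributes at most $\Lambda\|q\|_{op}$. Let $W'$ be an independent real Brownian motion. By L\'evy's theorem, both processes
\[
W^\pm=\Lambda^{-1}\Big(\int\beta\cdot dW\pm\int(\Lambda^2-|\beta|^2)^{1/2}dW'\Big)
\]
are Brownian motions, and $\int\beta\cdot dW=\Lambda(W^++W^-)/2$. The Gaussian concentration inequality says that the norm of $\int q(\cdot,t)dW_t^\pm$ exceeds $\|q\|_{HS}+y\|q\|_{op}$ with probability at most $e^{-y^2/2}$.
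\end{proof}

For $\cA\subset\cP$ put
\[
S(\cA)=\sum_{(I,J)\in\cA}\Big(X^1(I)X^2(J)-\int_{I\cap J}\Gamma_t^{12}dt\Big),
\]
so that $S(\cP)=U_n-\theta$. As in \cite{HY3}, It\^o's product rule gives
\begin{equation}\label{ito}
S(\cA)=\int_0^1H_s\cdot dX_s,\qquad H_s=\int_0^s\varphi(s,t)\,dX_t,
\end{equation}
where
\[
\varphi(s,t)=\begin{pmatrix}0&1_{D(\cA)}(s,t)\\1_{D(\cA)}(t,s)&0\end{pmatrix}.
\]

\begin{lem}\label{bern}
We have $\EE|S(\cA)|\le C|D(\cA)|^{1/2}$, and the same bound holds for $\EE_k|S(\cA)|$ if $\cA\subset\cP_k$. If all intervals occurring in $\cA$ have length at most $l$, and $y\ge1$, then with probability at least $1-6e^{-y^2/2}$,
\[
\|H\|\le C\big(|D(\cA)|^{1/2}+yl\big),\qquad|S(\cA)|\le Cy\big(|D(\cA)|^{1/2}+yl\big).
\]
\end{lem}

\begin{proof}
The drift part of $S(\cA)$ in \eqref{ito} is at most $\Lambda\|H\|$, and the bracket of its martingale part is at most $\Lambda^2\|H\|^2$. The It\^o isometry gives $\EE\|H\|^2\le C|D(\cA)|$, and likewise conditionally. This proves the first assertion.

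Each entry of $\varphi(s,t)1_{t<s}$ has Hilbert--Schmidt norm at most $|D(\cA)|^{1/2}$. It vanishes unless $0<s-t\le2l$, so its operator norm is at most $2l$. Lemma \ref{dom} bounds $\|H\|$, and \eqref{expo} then bounds $S(\cA)$.
\end{proof}

\begin{lem}\label{lln}
Let $\zeta_k$ be $\mathcal F_{kh}$-measurable, with $\EE_ke^{c_0|\zeta_k|}\le2$ for a fixed $c_0>0$. Then $h\sum_k(\zeta_k-\EE_k\zeta_k)=o_e(1)$.
\end{lem}

\begin{proof}
There are $y_0,c_1>0$, depending only on $c_0$, such that $\EE_ke^{y(\zeta_k-\EE_k\zeta_k)}\le e^{c_1y^2}$ for $|y|\le y_0$. By Chernoff's bound, a deviation of size $\varepsilon$ has probability at most $2e^{-c_2/h}$, with $c_2=c_2(c_0,\varepsilon)>0$. Now use $b^2h\to0$.
\end{proof}

\subsection{The main martingale and its bracket}

Fix $K\ge1$. Let $\cA_0$ consist of the pairs in $\bigcup_k\cP_k$ whose two members have length at most $K/n$, and write $D_0=D(\cA_0)$. If both members of a pair have length at most $K/n$ but the pair is not in $\cA_0$, its rectangle lies in one of the squares $[kh-2K/n,kh+2K/n]^2$. Such pairs therefore have total area at most $16K^2/(n^2h)$. By \eqref{area},
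\begin{equation}\label{rest}
n|D(\cP)\setminus D_0|\le3n\sum_{|L|>K/n}|L|^2+\frac{16K^2}{nh}.
\end{equation}
Put $v(\vs)=nV(\cA_0,\vs)$. The sections of $D_0$ have length at most $4K/n$. Hence, for $|\vs|,|\vs'|\le\Lambda$,
\begin{equation}\label{lip}
\begin{gathered}
|v(\vs)|\le CK,\qquad|v(\vs)-v(\vs')|\le CK\|\vs-\vs'\|,\\
|nV(\cP,\vs)-v(\vs)|\le Cn|D(\cP)\setminus D_0|.
\end{gathered}
\end{equation}
Since $\sigma^h$ is constant on blocks, the second integral in $v(\sigma^h)$ is nonnegative. Replacing $\sigma^h$ by $\sigma$ in the first one, and using (V1) and (V2), we get
\begin{equation}\label{pos}
v(\sigma)\ge\Lambda^{-4}n|D_0|+o_e(1).
\end{equation}

From now on $H$ and $\varphi$ refer to $\cA_0$. Define
\[
g_s=\sigma_s^\top H_s,\qquad M=\int_0^1g_s\cdot dW_s,\qquad
g[\vs]_s=\vs_s^\top\int_0^s\varphi(s,t)\vs_t\,dW_t .
\]
The bracket associated with $M$ is $\|g\|^2$.

\begin{lem}\label{br}
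Let $\vs$ be either $\sigma^h$ or a deterministic path bounded by $\Lambda$. Then
\[
n\|g[\vs]\|^2=v(\vs)+o_e(1),\qquad n\|g-g[\vs]\|^2\le C_K\|\sigma-\vs\|+o_e(1).
\]
Consequently $n\|g\|^2=v(\sigma)+o_e(1)$.
\end{lem}

\begin{proof}
Let $H[\vs]_s$ be the stochastic integral in $g[\vs]_s$. For $s\in B_k$ it involves only times in $B_k$, and its coordinates have brackets at most $CK/n$. By \eqref{expo}, $\sqrt nH[\vs]_s$ is conditionally sub-Gaussian given $\mathcal F_{(k-1)h}$, with a constant $C_K$. The same holds for $\sqrt nH[\sigma]_s$. By Jensen's inequality, Lemma \ref{lln} applies to
\[
\zeta_k=\frac nh\int_{B_k}|g[\vs]_s|^2ds,\qquad\zeta_k'=\frac nh\int_{B_k}|g[\sigma]_s-g[\vs]_s|^2ds .
\]
On $B_k$ the process $\vs$ is $\mathcal F_{(k-1)h}$-measurable. With $\gamma=\vs\vs^\top$, the It\^o isometry gives
\begin{align*}
\EE_k|g[\vs]_s|^2=\int_0^s\big(&1_{D_0}(s,t)\gamma^{11}_s\gamma^{22}_t+1_{D_0}(t,s)\gamma^{11}_t\gamma^{22}_s\\
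&+2\cdot1_{D^s(\cA_0)}(s,t)\gamma^{12}_s\gamma^{12}_t\big)dt .
\end{align*}
Thus $h\sum_k\EE_k\zeta_k=v(\vs)$, which proves the first assertion.

Let $\rho_k=h^{-1}\int_{B_k}|\sigma_s-\vs_s|^2ds\le4\Lambda^2$. We have
\[
|g[\sigma]-g[\vs]|^2\le2\Lambda^2|H[\sigma]-H[\vs]|^2+2|\sigma-\vs|^2|H[\vs]|^2 .
\]
The isometry for the first term and the Cauchy--Schwarz inequality for the second give $\EE_k\zeta_k'\le C_K(\EE_k\rho_k)^{1/2}$. Applying Lemma \ref{lln} to $\rho_k$, we obtain
\[
h\sum_k\EE_k\zeta'_k\le C_K\Big(h\sum_k\EE_k\rho_k\Big)^{1/2}\le C_K\|\sigma-\vs\|+o_e(1).
\]
Since $|g-g[\sigma]|\le CK/n$, the second assertion follows. For the last one, take $\vs=\sigma^h$ and use (V2) and \eqref{lip}.
\end{proof}

The empirical counterpart of $v(\sigma)$ is
\[
\hat v=n\sum_k\Big(|D(\cA_0\cap\cP_k)|\,\hG_k^{11}\hG_k^{22}+|D^s(\cA_0\cap\cP_k)|\,(\hG^{12}_k)^2\Big).
\]
Note that $n\hV_n\ge\hat v+nR_n$.

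\begin{lem}\label{spot}
Let $A$ be fixed. For designs with $n\sum_L|L|^2\le A$,
\[
\hat v\ge v(\sigma)+o_e(1),\qquad
|\hat v-v(\sigma)|\le o_e(1)\Big(1+h\sum_k|\hG_k|^4\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\bar\Gamma_k=h^{-1}\int_{B_k}\Gamma_tdt$, and let $\Gamma^h_k$ be the value of $\sigma^h(\sigma^h)^\top$ on $B_k$. Let $O$ be the union of the observation intervals that lie in no block. There are at most $2/h$ of them. We have
\[
h(\hG^{12}_k-\bar\Gamma_k^{12})=S(\cP_k)-\int_{B_k\cap O}\Gamma^{12}_tdt .
\]
The diagonal entries have the same form, with two equal processes and two equal partitions. By Lemma \ref{bern}, \eqref{area} and the Cauchy--Schwarz inequality,
\[
h\sum_k\EE_k|\hG_k-\bar\Gamma_k|\le C\sum_k\Big(\sum_{L\subset B_k}|L|^2\Big)^{1/2}+C|O|\le C\Big(\frac A{nh}\Big)^{1/2}\to0 .
\]
Apply Lemma \ref{lln} to $\min(1,|\hG_k-\bar\Gamma_k|)$, and note that $h\sum_k|\bar\Gamma_k-\Gamma_k^h|\le C\|\sigma-\sigma^h\|$. With $e_k=\min(1,|\hG_k-\Gamma^h_k|)$, this gives $h\sum_ke_k=o_e(1)$.

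Let $F(\gamma)$ be $\gamma^{11}\gamma^{22}$ or $(\gamma^{12})^2$. Since $F(\hG_k)\ge0$ and $\Gamma_k^h$ is bounded,
\[
-Ce_k\le F(\hG_k)-F(\Gamma_k^h)\le Ce_k(1+|\hG_k|^2).
\]
The difference $\hat v-v(\sigma^h)$ is a sum of such terms with weights in $[0,4Kh]$. Both claims follow, the second by the Cauchy--Schwarz inequality, because $v(\sigma^h)=v(\sigma)+o_e(1)$.
\end{proof}

\subsection{The remaining pairs}

Let $\delta\in(0,1)$. A design is \emph{$(K,\delta)$-good} if
\[
\sum_{|L|>K/n}\min(n|L|^2,b^{-2})\le\delta^4 .
\]
An interval is \emph{long} if $|L|>\delta/(b\sqrt n)$. By \eqref{band}, $K/n<h<\delta/(b\sqrt n)$ for large $n$. Let $\cA_2$ be the set of pairs led by a long interval, and let $\cA_1=\cP\setminus(\cA_0\cup\cA_2)$. For good designs and large $n$, the argument for \eqref{rest} gives
\begin{equation}\label{a1}
n|D(\cA_1)|\le3\delta^4+16K^2/(nh)\le4\delta^4 .
\end{equation}
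We control the long intervals by counting them and applying the Cauchy--Schwarz inequality, as Shao \cite{Sh} does for large summands.

\begin{lem}\label{rem}
For $(K,\delta)$-good designs and large $n$, outside an event of probability at most $12e^{-b^2/(2\sqrt\delta)}$,
\[
|U_n-\theta-M|\le C\sqrt\delta\,b/\sqrt n+C\delta\,b\,R_n^{1/2}.
\]
The last term can be omitted if there is no long interval.
\end{lem}

\begin{proof}
Use Lemma \ref{bern} with $y=b\delta^{-1/4}$. For $\cA_0$ it gives
\[
|S(\cA_0)-M|\le\Lambda\|H\|\le C\big(\sqrt{K/n}+yK/n\big)=o(b/\sqrt n).
\]
For $\cA_1$, by \eqref{a1}, it gives
\[
|S(\cA_1)|\le Cy\Big(\frac{2\delta^2}{\sqrt n}+\frac{y\delta}{b\sqrt n}\Big)\le\frac{C\sqrt\delta\,b}{\sqrt n}.
\]
Each long interval contributes at least $\delta^2/b^2$ to the sum that defines a good design. So there are at most $\delta^2b^2$ long intervals, and
\[
|S(\cA_2)|\le\sum_{L\text{ long}}(|Y_L|+\Lambda^2|L|)\le C\delta\,b\,R_n^{1/2}.\qedhere
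\]
\end{proof}

\subsection{A joint lower bound}

Call a sequence $(\cT_n)$ of sets of designs \emph{regular} if
\[
\lim_{K\to\infty}\limsup_n\ \sup_{\cT_n}\ n\sum_{|L|>K/n}|L|^2=0 .
\]
Then $n\sum_L|L|^2$ is bounded on $\cT_n$ for large $n$.

Under (S2), for each $\varepsilon>0$ there is a regular sequence such that every $\cT_n$ has probability at least $1-\varepsilon$. Indeed, choose $K_j$ and $n_j$ such that, for $n\ge n_j$, the inequality $n\sum_{|L|>K_j/n}|L|^2\le1/j$ fails with probability at most $\varepsilon2^{-j}$. Define $\cT_n$ by these inequalities, for all $j\ge1$ with $n_j\le n$.

Let $\mathcal S$ be the support of the law of $\sigma$ in $L^2([0,1])$. Its elements satisfy the bounds in (V1), since these define a closed set. The change of measure below is built from a fixed path of $\mathcal S$ instead of $\sigma$ itself, so that (V3) applies to it.

\begin{prop}\label{low}
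Let $(\cT_n)$ be regular, $\sigma^*\in\mathcal S$ and $z_0,\eta>0$. Write $v^*=nV(\cP,\sigma^*)$. For large $n$, all designs in $\cT_n$ and all $|z|\le z_0$,
\[
\PP\Big(\Big|\frac{\sqrt n}b(U_n-\theta)-zv^*\Big|\le\eta,\ |n\hV_n-v^*|\le\eta\Big)\ge e^{-b^2(z^2v^*/2+\eta)}.
\]
\end{prop}

\begin{proof}
It suffices to treat an arbitrary sequence of designs in $\cT_n$ and of numbers $|z_n|\le z_0$. Constants may now depend on $z_0$. Note that $v^*$ is bounded. Take $\delta$ small, and then $K$ such that $n\sum_{|L|>K/n}|L|^2\le\delta^4$ for large $n$. The designs are then $(K,\delta)$-good. By \eqref{rest} and \eqref{lip}, for large $n$,
\begin{equation}\label{equi}
|v(\sigma^*)-v^*|\le C\delta^4,\qquad|nV_n-v^*|\le C\delta^4+CK\|\sigma-\sigma^*\|.
\end{equation}

\emph{Step 1: change of measure.} Let $u=zb\sqrt n\,g[\sigma^*]$. It has the form \eqref{tilt}, with $|q_n|\le Cb\sqrt n=o(1/h)$ and $q_n(s,t)=0$ for $s-t>2K/n$. Under $\QQ=\QQ_n$, the process $\widetilde W=W-\int u\,ds$ is a Brownian motion. On $B_k$,
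\begin{equation}\label{volt}
u_s=\int_{(k-1)h}^sq_n(s,t)\,d\widetilde W_t+\int_{(k-1)h}^sq_n(s,t)u_t\,dt .
\end{equation}
Solving this Volterra equation expresses $u_s$ as a Wiener integral against $\widetilde W$ over $B_k$, with a bounded kernel. Thus $m=\sup_s\|u_s\|_{L^8(\QQ)}$ is finite. By \eqref{volt}, $m\le C_Kb+C_K(b/\sqrt n)m$, so $m\le C_Kb$ for large $n$.

The entropy of $\QQ$ is therefore at most $C_Kb^2$. By \eqref{ent}, every $o_e(1)$ term tends to $0$ in $\QQ$-probability. We write $o_\QQ(1)$ for the latter property.

\emph{Step 2: the martingale and the density.} We have
\[
\frac{\sqrt n}bM=\frac{\sqrt n}b\int_0^1g\cdot d\widetilde W+zn\int_0^1g_s\cdot g[\sigma^*]_s\,ds .
\]
By Lemma \ref{br}, $n\|g\|^2$ is bounded in $\QQ$-probability, so the first term is $o_\QQ(1)$. The same lemma, with $\vs=\sigma^*$, gives
\begin{gather}
\Big|\frac{\sqrt n}bM-zv(\sigma^*)\Big|\le C_K\|\sigma-\sigma^*\|^{1/2}+o_\QQ(1),\label{q1}\\
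\log\frac{d\QQ}{d\PP}=\int_0^1u\cdot d\widetilde W+\frac{\|u\|^2}2=b^2\Big(\frac{z^2v(\sigma^*)}2+o_\QQ(1)\Big).\label{q2}
\end{gather}

\emph{Step 3: the variance estimator.} We claim that
\begin{equation}\label{q3}
nR_n=o_\QQ(1),\qquad n\hV_n-nV_n=o_\QQ(1).
\end{equation}
The process $u$ vanishes outside the intervals that occur in $\cA_0$. If $|L|>K/n$, any such interval that meets $L$ also meets its complement. So in every observation interval $L$, $u$ vanishes outside a deterministic set of measure at most $\min(|L|,2K/n)$. Consequently, if $E$ is contained in three observation intervals of length at most $l$,
\[
\|X^\ell(E)\|_{L^8(\QQ)}\le C\sqrt l+C_Kb\min(l,2K/n)\le C_K\sqrt l .
\]
Here we used $b\le\sqrt n$. A sum of $X^1(I)X^2(J)$ over any set of pairs led by $L$ is a product of two such increments, with $l=|L|$. Its $L^4(\QQ)$ norm is thus at most $C_K|L|$. It follows that
\[
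\EE_\QQ|\hG_k|^4\le C_K,\qquad\EE_\QQ\,nR_n\le C_K\,n\sum_{|L|>h}|L|^2\to0 .
\]

Keep $\QQ$ fixed, and define $\hat v',v',D_0'$ with another parameter $K'$ in place of $K$. Lemma \ref{spot} and the fourth moment bound give $\hat v'-v'(\sigma)=o_\QQ(1)$. Moreover,
\[
\EE_\QQ\big(|n\hV_n-nR_n-\hat v'|+|nV_n-v'(\sigma)|\big)\le C_K\,n|D(\cP)\setminus D_0'| .
\]
By \eqref{rest} and regularity, the right side vanishes as $n\to\infty$ and then $K'\to\infty$. This proves \eqref{q3}.

\emph{Step 4: conclusion.} For $r\in(0,1)$, let $E_n$ be the event that $\|\sigma-\sigma^*\|<r$ and that all the $o_\QQ(1)$ terms in \eqref{q1}--\eqref{q3} have modulus at most $r$. By (V3),
\[
\liminf_n\QQ(E_n)\ge\PP(\|\sigma-\sigma^*\|<r)>0 .
\]
Hence, by \eqref{q2} and \eqref{equi}, for large $n$,
\[
\PP(E_n)\ge\exp\{-b^2(z^2v^*/2+C\delta^4+2r)\}.
\]
Since $z^2v^*$ is bounded independently of $\delta$, for small $\delta$ the exceptional event of Lemma \ref{rem} has probability at most $\PP(E_n)/2$. On the rest of $E_n$, both differences in the statement are at most $C\sqrt\delta+C_K\sqrt r$. It remains to choose $\delta$ small, and then $r$ small in terms of $K$.
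\end{proof}

\subsection{Proofs of the theorems}

The rates are even and increasing in $|x|$. It is therefore enough to prove upper bounds for the sets $\{|\cdot|\ge x\}$, $x>0$, and lower bounds for neighbourhoods of points.

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
\emph{(a) Upper bound.} Fix $A>0$ and $\eta\in(0,x)$, and take $\delta$ small. By (S3) and (G) there is $K$ such that, for large $n$ and with probability at least $1-e^{-Ab^2}$, the design is $(K,\delta)$-good and has no long interval. For such designs, Lemma \ref{br}, \eqref{lip} and \eqref{a1} give $n\|g\|^2\le nV_n+C\delta^4+o_e(1)$. By (C) and Lemma \ref{rem}, if $\delta$ is small enough, then outside an event of probability $O(e^{-Ab^2})$,
\[
n\|g\|^2\le\Sigma+\eta,\qquad\sqrt n|U_n-\theta-M|\le\eta b .
\]
Now \eqref{expo} yields
\[
\PP(\sqrt n|U_n-\theta|\ge xb)\le2\exp\Big(-\frac{(x-\eta)^2b^2}{2(\Sigma+\eta)}\Big)+O(e^{-Ab^2}).
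\]
Let $n\to\infty$, and then $A\to\infty$ and $\eta\to0$.

\emph{Lower bound.} Fix $x\in\mathbb R$ and $\varepsilon\in(0,\Sigma/2)$. Let $p=\liminf_n\PP(nV_n>\Sigma-\varepsilon)>0$. Take a regular sequence $(\cT_n)$ of probability at least $1-p/4$. By \eqref{equi} there is $r>0$ such that, for large $n$ and on $\cT_n$, the inequality $\|\sigma-\sigma^*\|<r$ implies $|nV_n-nV(\cP,\sigma^*)|\le\varepsilon$.

By separability, finitely many balls of radius $r$, with centres $\sigma^*_1,\dots,\sigma_m^*\in\mathcal S$, contain $\sigma$ with probability at least $1-p/4$. So for large $n$, with probability at least $p/4$, the design lies in $\cT_n$ and $v^*=nV(\cP,\sigma_j^*)>\Sigma-2\varepsilon$ for some $j$. Apply Proposition \ref{low} to each such design, with $z=x/v^*$. We obtain
\[
\PP\big(|\sqrt n(U_n-\theta)/b-x|\le\eta\big)\ge\frac p4\exp\Big\{-b^2\Big(\frac{x^2}{2(\Sigma-2\varepsilon)}+\eta\Big)\Big\}.
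\]
Since $\varepsilon$ and $\eta$ are arbitrary, (a) is proved.

\emph{(b)} We use the one-gap mechanism of \cite{DY2}, with a change of drift in place of their eigenvalue bound. Suppose that (G) fails. Then there are $\delta,A>0$ such that $\PP(r_n>\delta/(b\sqrt n))\ge e^{-Ab^2}$ along a subsequence. By (S3) there is $K$ such that, with probability at least $e^{-Ab^2}/2$,
\[
r:=r_n>\frac\delta{b\sqrt n}\qquad\text{and}\qquad\sum_{|L|>K/n}\min(n|L|^2,b^{-2})\le1 .
\]
Fix such a design and put $s^2=\sum_L|L|^2$. Then $s^2\le(2K+1)/n+b^2r^2$. Hence $r\le s\le C'br$, with $C'=C'(K,\delta)$.

Let $L$ be an interval of length $r$. For $x>0$ and a constant $A_0\ge1$, set
\[
y=\frac{xb}{\sqrt n}+A_0s,\qquad\lambda=\frac{\sqrt{2y}}r,\qquad
u_t=\lambda1_L(t)\,\sigma_t^\top\Gamma_t^{-1}(1,1)^\top .
\]
Let $\QQ$ be the Girsanov transform with drift $u$. We have $dX^\ell=d\widetilde X^\ell+\lambda1_Ldt$, where $d\widetilde X=a\,dt+\sigma\,d\widetilde W$ and $\widetilde W$ is a $\QQ$-Brownian motion. Let $\widetilde U_n$ be the estimator computed from $\widetilde X$. Since $L\times L\subset D(\cP)$, bilinearity gives
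\[
U_n-\theta=2y+(\widetilde U_n-\theta)+\lambda\int_0^1f_t\cdot d\widetilde X_t .
\]
Here $f$ is deterministic, $|f|\le2r$, and $f$ vanishes at distance more than $2r$ from $L$. The first bound of Lemma \ref{bern} uses only boundedness of the coefficients, so it holds under $\QQ$. Thus
\[
\EE_\QQ|U_n-\theta-2y|\le Cs+C\lambda r^{3/2}\le Cs+C\sqrt{ys}\le y/2,
\]
provided $A_0=A_0(\Lambda,d)$ is large. Hence $\QQ(U_n-\theta\ge y)\ge1/2$.

The entropy of $\QQ$ is at most $\Lambda^2\lambda^2r=2\Lambda^2y/r\le2\Lambda^2(xb^2/\delta+A_0C'b)$. Using \eqref{ent} and integrating over the designs, we find
\[
\limsup_nb^{-2}\log\PP\big(\sqrt n(U_n-\theta)\ge xb\big)\ge-A-4\Lambda^2x/\delta .
\]
For large $x$ this contradicts any quadratic rate.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
\emph{Upper bound.} Fix $A>0$ and $0<\eta<\min(1,x)$. Choose $\kappa\in(0,1)$ by (S1), then $\delta$ small in terms of $A,\eta,\kappa$, and then $K$ by (S3). This can be done so that, for large $n$ and with probability at least $1-e^{-Ab^2}$, the design is $(K,\delta)$-good and $n\sum_L|L|^2\ge\kappa$. Fix such a design.

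Let $\kappa'=\kappa/(12\Lambda^4)$ and $w=\max(n\|g\|^2,\kappa')$. Let $A_K\ge1$ be a deterministic bound for $v(\sigma)$, given by \eqref{lip}. By Lemma \ref{br}, $w\le A_K+o_e(1)$. We claim that
\begin{equation}\label{dominate}
n\hV_n\ge w+o_e(1).
\end{equation}
If $n\sum_{|L|>h}|L|^2\ge A_K$, this is clear, because $n\hV_n\ge nR_n\ge A_K$. Otherwise $n\sum_L|L|^2\le2K+1+A_K$, and Lemma \ref{spot} gives
\[
n\hV_n\ge v(\sigma)+nR_n+o_e(1).
\]
By Lemma \ref{br}, the right side is at least $n\|g\|^2+o_e(1)$. By \eqref{area} and \eqref{a1}, we also have $\kappa/2\le n|D_0|+4\delta^4+3nR_n$. If $16\delta^4\le\kappa$, then \eqref{pos} shows that the right side is at least $\kappa'+o_e(1)$ as well. This proves \eqref{dominate}.

Thus, outside an event of probability $O(e^{-Ab^2})$, we have $w\le A_K+1$ and $n\hV_n\ge w/(1+\eta)\ge\kappa'/2$, and the bound of Lemma \ref{rem} holds. Since $R_n\le\hV_n$ and $\kappa'$ does not depend on $\delta$, that bound gives
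\[
|U_n-\theta-M|\le C\big(\sqrt{\delta/\kappa'}+\delta\big)\,b\,\hV_n^{1/2}\le\eta\,b\,\hV_n^{1/2}
\]
for small $\delta$. Then $|T_n|\ge xb$ forces $\sqrt n|M|\ge(x-\eta)b\,(w/(1+\eta))^{1/2}$.

Cover $[\kappa',A_K+1]$ by $m$ intervals of the form $[w_j,(1+\eta)w_j]$, with $m$ independent of $n$. Apply \eqref{expo} on each event $\{w\in[w_j,(1+\eta)w_j]\}$ and integrate over the designs. We get
\[
\PP(|T_n|\ge xb)\le2m\exp\Big(-\frac{(x-\eta)^2b^2}{2(1+\eta)^2}\Big)+O(e^{-Ab^2}).
\]
Let $n\to\infty$, and then $A\to\infty$ and $\eta\to0$.

\emph{Lower bound.} By (S1) and (S2), there are $\kappa>0$ and a regular sequence $(\cT_n)$, of probability at least $1/2$ for large $n$, on which $n\sum_L|L|^2\ge\kappa$. Take any $\sigma^*\in\mathcal S$. By Proposition \ref{vol}(i), inequality \eqref{pos} also applies to $\sigma^*$. Together with \eqref{area}, \eqref{rest} and \eqref{lip} for large $K$, it gives $v^*\ge c\kappa$ on $\cT_n$ for large $n$.

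Given $x\in\mathbb R$, apply Proposition \ref{low} with $z=x/\sqrt{v^*}$. On the event in that proposition, $T_n/b=x+O(\eta)$ as $\eta\to0$, uniformly. After integration over the designs, this event has probability at least $\frac12e^{-b^2(x^2/2+\eta)}$. Letting $\eta\to0$ completes the proof.
\end{proof}

\appendix
\section{Verification of the conditions}

In this appendix, constants may depend on the model considered.

\subsection{Volatility models}

\begin{proof}[\textbf{Proof of Proposition \ref{vol}}]
(i) Condition (V3) is trivial. The map $\sigma\mapsto\sigma^h$ is a linear contraction of $L^2$, and $\sigma^h\to\sigma$ in $L^2$ for continuous $\sigma$. So (V2) follows by density.

(ii) \emph{Condition} (V2). Let $\mathfrak m$ be the measure $h^{-1}ds\,dy$ on $\{0<y<2h,\ y<s<1\}$. Its mass is at most $2$. By Jensen's inequality,
\[
\|\sigma-\sigma^h\|^2\le Ch+\int|\sigma_s-\sigma_{s-y}|^2\,d\mathfrak m .
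\]
For every $\varepsilon>0$ we have $|f(x)-f(x')|^2\le\varepsilon+C_\varepsilon|x-x'|^2$. It is therefore enough to show that the increments of $Z$ and $G$ between $s-y$ and $s$ have $L^2(\mathfrak m)$ norm $o_e(1)$.

Each coordinate of these increments is a finite sum of integrals as in Lemma \ref{dom}, with kernel $q((s,y),t)=\psi(s-t)-\psi(s-y-t)$. Here $\psi$ is $1_{[0,1]}$ or an entry of $\Psi$. Continuity of translations gives $\|q\|_{HS}\to0$, and Young's inequality gives $\|q\|_{op}\le C\sqrt h$. By Lemma \ref{dom}, the norm of each integral exceeds $o(1)+C\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2h)}$. This suffices, since $b^2h\to0$.

\emph{Condition} (V3). Let $m=\sup|q_n|$, so that $mh\to0$, and work under $\QQ_n$. By \eqref{volt}, the restriction of $u$ to $B_k$ is centred, Gaussian and independent of $\mathcal F_{(k-1)h}$, and $\sup_s\|u_s\|_{L^4}\le Cm\sqrt h$. Define $\widetilde Z,\widetilde G$ like $Z,G$, with $\widetilde W$ in place of $W$. By independence of the blocks,
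\[
\EE_{\QQ_n}|G_t-\widetilde G_t|^2\le Cm^2h\sum_k\Big(\int_{B_k}|\Psi(t-s)|\,ds\Big)^2\le C(mh)^2\|\Psi\|^2 .
\]

The equation for $Z$ differs from that for $\widetilde Z$ by the term $\Delta_t=\int_0^t\nu(s,Z_s)u_s\,ds$. For $s\in B_k$ we have $\|Z_s-Z_{(k-1)h}\|_{L^4}\le C\sqrt h$. So replacing $Z_s$ by $Z_{(k-1)h}$ changes $\Delta_t$ by $O(mh)$ in $L^2$. After this replacement the contributions of the blocks are orthogonal, and each has second moment $O(m^2h^3)$. Hence $\sup_t\|\Delta_t\|_{L^2}\le Cmh$, and Gronwall's lemma gives $\sup_t\EE_{\QQ_n}|Z_t-\widetilde Z_t|^2\to0$.

It follows that $\|\sigma-f(\cdot,\widetilde Z,\widetilde G)\|\to0$ in $\QQ_n$-probability. The law of $f(\cdot,\widetilde Z,\widetilde G)$ under $\QQ_n$ is the law of $\sigma$ under $\PP$, so (V3) holds.
\end{proof}

\subsection{Renewal designs}

\begin{proof}[\textbf{Proof of Corollary \ref{ren}}]
For (a) and (b) the two partitions can be treated separately, and we drop the index $\ell$.

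(a) Let $N=\lceil2n/\EE\tau_1\rceil$. Since the $\tau_i$ are positive, Chernoff's bound gives $\PP(\tau_1+\dots+\tau_N<n)\le e^{-cn}$. Outside this event there are at most $N$ intervals, and the $i$th has length at most $\tau_i/n$. In particular $n\sum_L|L|^2\ge n/N$. As $b^2=o(n)$, this proves (S1).

Let $\varepsilon_K=\EE\tau_1^21_{\tau_1>K}$, which tends to $0$. Markov's inequality for $n^{-1}\sum_{i\le N}\tau_i^21_{\tau_i>K}$ gives (S2).

The variables $\zeta_i=\min(b^2\tau_i^2/n,1)1_{\tau_i>K}$ lie in $[0,1]$, and $N\EE\zeta_1\le Cb^2\varepsilon_K$. For $y>0$ we have $\EE e^{y\zeta_1}\le\exp(e^y\EE\zeta_1)$, so that
\[
\PP\Big(\sum_{i\le N}\zeta_i>\varepsilon b^2\Big)\le\exp\{-b^2(y\varepsilon-Ce^y\varepsilon_K)\}.
\]
Letting $K\to\infty$ and then $y\to\infty$ proves (S3).

(b) Put $y=\delta\sqrt n/b$ and $p=\PP(\tau_1>y)$. The probability that some interval is longer than $y/n$ is at most $Np+e^{-cn}$. Conversely, for $i\le n/(4\EE\tau_1)$ consider the disjoint events
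\[
\{\tau_1,\dots,\tau_{i-1}\le y,\ \ \tau_1+\dots+\tau_{i-1}\le n/2,\ \ \tau_i>y\}.
\]
For large $n$, each produces an interval longer than $y/n$. By Markov's inequality, the $i$th has probability at least $p(1-p)^{i-1}/2$. Their total probability is at least $c\min(1,np)$, and the equivalence follows.

(c) For exponential durations, the criterion in (b) reads $b=o(n^{1/6})$. By Theorem \ref{t1}, it remains to prove that $nV_n=\Xi+o_e(1)$ in this range.

Given $A$ and $\delta$, take any sufficiently large $K$. By (S3), (G), (V2), \eqref{lip} and \eqref{a1}, we have $|nV_n-v(\sigma^h)|\le C\delta^4+o_e(1)$ outside an event of probability $e^{-Ab^2}$. With $\Gamma^h_k$ as in Lemma \ref{spot},
\[
v(\sigma^h)=h\sum_k\big(\alpha_k\Gamma_k^{h,11}\Gamma_k^{h,22}+\beta_k(\Gamma_k^{h,12})^2\big),
\]
where $\alpha_k=n|D(\cA_0\cap\cP_k)|/h$ and $\beta_k=n|D^s(\cA_0\cap\cP_k)|/h$. The pairs $(\alpha_k,\beta_k)$ are independent and lie in $[0,4K]^2$.

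Multiply time by $n$, and let $I(s),J(t)$ be the intervals containing $s,t$ for the stationary Poisson processes on the line. Up to a boundary error $O(K^2/(nh))$, $\alpha_k$ is the average over a window of length $nh$ of the bounded stationary ergodic process
\[
s\mapsto\big|\{t:\ I(s)\cap J(t)\ne\emptyset,\ |I(s)|\le K,\ |J(t)|\le K\}\big|.
\]
The variable $\beta_k$ has the same description, with the conditions also imposed on $I(t),J(s)$. So $\alpha_k$ and $\beta_k$ converge in $L^1$, uniformly in $k$, to constants $\alpha(K)$ and $\beta(K)$. Hoeffding's inequality and $b^2h\to0$ give
\[
h\sum_k\big(|\alpha_k-\alpha(K)|+|\beta_k-\beta(K)|\big)=o_e(1).
\]

Let $E_1,E_2$ be independent exponential variables of rates $p_1,p_2$. The event $I(s)\cap J(t)\ne\emptyset$ has probability $\PP(E_1+E_2>|s-t|)$. The event that $s$ and $t$ share an interval of one of the schemes has probability $\PP(\max(E_1,E_2)>|s-t|)$. By monotone convergence, as $K\to\infty$,
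\[
\alpha(K)\to2\,\EE(E_1+E_2)=\alpha,\qquad\beta(K)\to2\,\EE\max(E_1,E_2)=\beta .
\]
These are the constants of \cite{HY2}. Finally, (V2) allows us to replace $\sigma^h$ by $\sigma$. Since $A$ and $\delta$ were arbitrary, $nV_n=\Xi+o_e(1)$.
\end{proof}

\end{document}
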